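# Warped wavelet regression without Muckenhoupt weights

Claude

*Autonomous unpublished manuscript*

A function $f$ is observed with noise at $n$ random points with unknown distribution function $G$, and is to be recovered in $\mathbb L_p(\mathrm dx)$. Under a Muckenhoupt condition on the design and an auxiliary Hölder condition, Kerkyacharian and Picard (2004) obtained the rate $(\log n/n)^{sp/(2s+1)}$ on the warped Besov classes $B^G_{s,\pi,\infty}$, for $s\ge 1/2$ and $\pi\ge p$. We show that on bounded balls of these classes the minimax rate is exactly $n^{-sp/(2s+1)}$, for every continuous, strictly increasing $G$, every $s>0$ and every $\pi>p/(2s+1)$. We characterize the designs for which this rate can be reached without knowing the smoothness, and construct one thresholding estimator which reaches it for all of them. They include all Muckenhoupt designs. For $\pi<p/(2s+1)$ we exhibit an elbow whose exponent involves the Hölder regularity of $G$.

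*Keywords:* adaptation; minimax rates; Muckenhoupt weights; random design; thresholding; warped wavelets

## 1. Introduction

We study the recovery of a regression function $f$, in $\mathbb L_p(\mathrm dx)$ norm, from noisy values at random points with distribution function $G$. For equispaced points, wavelet thresholding gives a nearly optimal answer (Donoho *et al.* 1995). Kerkyacharian and Picard (2004), hereafter KP, treated random designs by composing the wavelets with $G$ or with its empirical version. Their main result, Theorem 2, bounds the risk by $C(\log n/n)^{sp/(2s+1)}$ for bounded $f$ in a warped Besov space $B^G_{s,\pi,\infty}$. It assumes that $s\ge1/2$, that $\pi\ge p$, and that $G$ has a density $g$ for which $1/(g\circ G^{-1})$ is a Muckenhoupt $A_p$ weight. When $G$ is unknown, the sample is split and $f\circ G^{-1}$ must also be Hölder of order $1/2$. KP leave open whether this last assumption is needed.

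The method has been developed in several directions. Brutti (2008) and Pham Ngoc (2009) study tree-based and Bayesian rules. Chesneau (2007a) gives minimax results for a known, possibly vanishing, density. Chesneau (2007b) removes the logarithm for $\pi\ge p$ by block thresholding, when $g$ is known and bounded above and below and $s>1/\pi+1/2$. Chagny (2013, 2015) proves oracle inequalities for the quadratic loss weighted by $g$. Kulik and Raimondo (2009) obtain dense and sparse rates for the $\mathbb L_p$ loss weighted by $g$; for unknown $G$ they retain the splitting, the Hölder assumption and a logarithmic factor. If smoothness is imposed on $f$ in the original variable, the problem is a different one and zeros of $g$ can change the exponent (Gaïffas 2005; Antoniadis *et al.* 2014).

We keep the loss and the classes of KP, and ask what the design really contributes. The answer has three parts.

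First, in the whole dense zone $\pi>p/(2s+1)$, the minimax rate is $n^{-sp/(2s+1)}$ for every design, with constants independent of the design. No density is needed. Neither are the restriction $s\ge1/2$, the Hölder assumption or the splitting.

Second, the design determines the price of not knowing $s$ and $\pi$. Adaptation over the dense zone is free if and only if the modulus of continuity of $G^{-1}$ decreases faster than every power of $1/\log(1/h)$. For every design we identify the best adaptive rate up to a power of $\log\log n$, and up to constants in part of the zone.

Third, beyond the dense zone the modulus of continuity of $G$ itself enters. We give a rate in terms of the Hölder exponent of $G$, and show that it is exact for a Muckenhoupt design with that exponent.

Our estimator thresholds a translation-invariant warped wavelet decomposition computed from the ranks. Several ingredients are borrowed. Smoothing in ranks goes back to Yang (1981) and Stute (1984), and translation-invariant thresholding to Coifman and Donoho (1995). The kernel is a classical finite-difference kernel, used in statistics by Kerkyacharian *et al.* (2001). The data-driven threshold is related to those of Juditsky (1997) and Abramovich *et al.* (2006). What we add to these rules is a trimming step, which keeps them valid when a few observations govern much of the loss.

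Sections 2 and 3 set out the classes and the estimators, and Section 4 the conditions on the design. The results are stated and illustrated in Section 5. Section 6 proves the upper bounds and Section 7 the lower bounds. The analytic and probabilistic tools are established last, in Sections 8 and 9.

## 2. Weighted spaces and a warped decomposition

### 2.1. Weighted Besov balls

A *design* is an increasing homeomorphism $G$ of $[0,1]$. Let $\mu$ be the image of Lebesgue measure under $G$, so that $\mu([u,v])=G^{-1}(v)-G^{-1}(u)$. If $G$ has an almost everywhere positive density $g$, then $\mathrm d\mu=\omega\,\mathrm du$ with $\omega=1/(g\circ G^{-1})$. To each $f$ we associate $F=f\circ G^{-1}$, extended by zero outside $[0,1]$. Thus $\|f\|_p=\|F\|_{\mathbb L_p(\mu)}$.

Fix an integer $N\ge1$ and write $\Delta_t^NF(u)=\sum_{l=0}^N(-1)^{N-l}\binom Nl F(u+lt)$.

**Definition 1.** *For $0<s<N$, $1\le\pi<\infty$ and $L,M>0$, the ball $\mathcal B^G_{s,\pi}$ consists of the Borel functions $f$ with $\sup|f|\le M$ and*
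$$
\Big(\int_{\{u:\ u+Nt\in[0,1]\}}|\Delta_t^NF(u)|^\pi\,\mathrm d\mu(u)\Big)^{1/\pi}\le L|t|^s,\qquad t\in\mathbb R. \tag{1}
$$

This is the condition defining $B^G_{s,\pi,\infty}$ in Section 4.3 of KP. We impose nothing on differences which cross the boundary, which can only enlarge the class. The ball with $\pi=\infty$ is contained in all the others, so our upper bounds cover it as well.

### 2.2. A translation-invariant decomposition

Let $\zeta$ be a $C^\infty$ probability density on $\mathbb R$ supported in $[0,1/(8N)]$, and put
$$
K(t)=\sum_{l=1}^N(-1)^{l+1}\binom Nl\frac1l\,\zeta\Big(\frac tl\Big),\qquad K_j(t)=2^jK(2^jt). \tag{2}
$$
Then $\int K=1$ and $K$ is supported in $[0,1/8]$. Set $\chi_0=K$ and $\chi_j=K_j-K_{j-1}$ for $j\ge1$. Define
$$
P_jF(u)=\int K_j(v-u)F(v)\,\mathrm dv,\qquad d_j(u)=\int\chi_j(v-u)F(v)\,\mathrm dv .
$$
The $d_j$ form a dyadic, translation-invariant wavelet transform of $F$, and $P_JF=\sum_{j=0}^Jd_j$. The reason for choosing (2) is that its approximation properties require nothing of $\mu$.

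**Proposition 1.** *For every design, every $f\in\mathcal B^G_{s,\pi}$ and every $j\ge0$,*
$$
\int_0^{7/8}\big(|F-P_jF|^\pi+|d_j|^\pi\big)\,\mathrm d\mu\le C2^{-js\pi},
$$
*where $C$ does not depend on $G$.*

The proof is in Section 8. Near the right endpoint we shall use the reflected kernel.

## 3. The model and the estimators

We observe
$$
Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the $X_i$ have distribution function $G$, the $\varepsilon_i$ are standard normal, and all these variables are independent. Let $\hat G_n$ be the empirical distribution function of all the $X_i$. Given a constant $\kappa\ge2$, define
$$
t_n=\sqrt{\frac{\log n}n},\qquad \sigma_j=\sqrt{\frac{2^j}n},\qquad 2^J\le\frac n{\kappa\log n}<2^{J+1}.
$$
For $k\in\mathcal K=\{1,2,4,\dots\}\cap[1,\log n]$, put
$$
\tau_k=\frac{\log n}k,\qquad\lambda_{j,k}=\sigma_j\sqrt{\tau_k}.
$$
The value $k=1$ corresponds to the universal threshold. The largest $k$ gives a threshold of the order of the noise level.

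We treat separately the sets $\hat D^+=\{\hat G_n\le1/2\}$ and $\hat D^-=\{\hat G_n>1/2\}$ of $[0,1]$. For $0\le j\le J$, let
$$
\hat d_j^\pm(x)=\frac1n\sum_{i=1}^nY_i\,\chi_j\big(\pm(\hat G_n(X_i)-\hat G_n(x))\big),\qquad
A^\pm_{j,k}=\{x\in\hat D^\pm:|\hat d^\pm_j(x)|>\kappa\lambda_{j,k}\}.
$$
The *blocks* of level $j$ are the intervals $\{x\in[0,1]:l\le2^j\hat G_n(x)<l+1\}$, for integer $l$.

**Definition 2.** *A set is $(j,k)$-thin if, after the removal of at most $5k$ blocks of level $j$, its Lebesgue measure is at most $2e^{-\tau_k}$.*

Let $\hat k_j^\pm$ be the largest $k\in\mathcal K$ for which $A_{j,k}^\pm$ is not $(j,k)$-thin, with $\hat k_j^\pm=1$ if there is none. Our main estimator is
$$
\hat f=\sum_{\pm}\sum_{j=0}^J\hat d_j^\pm\,\mathbf 1_{A^\pm_{j,\hat k_j^\pm}}. \tag{3}
$$
It uses none of $G,s,\pi,L$. Each $\hat d_j^\pm$ is a step function, obtained by applying a fixed filter to the responses sorted by $X_i$. Thinness is checked by discarding the $5k$ blocks in which the set has the largest measure.

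We also use a non-adaptive variant $\hat f^{(s)}$, with thresholds of the type introduced by Delyon and Juditsky (1996). Define the real number $j_s$ by $2^{j_s}=n^{1/(2s+1)}$. In $\hat f^{(s)}$, the term $\hat d_j^\pm(x)$, $x\in\hat D^\pm$, is kept when its modulus exceeds $\kappa\sigma_j\{1+p(j-j_s)_+\}^{1/2}$.

## 4. Conditions on the design

Let $m(k,h)$ be the supremum of $\mu(E)$ over unions $E$ of at most $k$ intervals of length at most $h$. In the original variable, this is the greatest length that can be covered by $k$ intervals of design probability at most $h$ each. In particular, $m(1,\cdot)$ is the modulus of continuity of $G^{-1}$. We have $m\le1$ and, for positive integers $a,b,k$,
$$
m(ak,bh)\le ab\,m(k,h). \tag{4}
$$
Two conditions will appear:

$(\mathcal L)$ $\quad m(1,h)=O\big(\log^{-a}(1/h)\big)$ as $h\to0$, for every $a>0$.

$(\mathcal S_\gamma)$ $\quad|G(x)-G(y)|\le H|x-y|^{1/\gamma}$ for all $x,y$, where $\gamma\ge1$.

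The first limits how scarce the data may be in a region, and the second how concentrated. Condition $(\mathcal S_\gamma)$ says that $\mu(I)\ge(|I|/H)^\gamma$ for every interval $I\subset[0,1]$.

KP's assumption $\omega\in A_p$ implies both. By the reverse Hölder inequality (Stein 1993, Chapter V), $\omega\in\mathbb L_{1+\delta}$ for some $\delta>0$, so $m(1,h)\le Ch^{\delta/(1+\delta)}$. Hölder's inequality gives $|I|\le\mu(I)^{1/p}(\int_0^1\omega^{-1/(p-1)})^{1-1/p}$, which is $(\mathcal S_p)$.

Under $(\mathcal S_\gamma)$ alone there is a Sobolev-type embedding, also proved in Section 8. For embeddings with Muckenhoupt or power weights, see Haroske and Skrzypczak (2008) and Meyries and Veraar (2012).

**Proposition 2.** *Assume $(\mathcal S_\gamma)$ and $s'=s-\gamma/\pi>0$. For $f\in\mathcal B^G_{s,\pi}$ and $j\ge0$,*
$$
|d_j|+|F-P_jF|\le C2^{-js'}\qquad\mu\text{-almost everywhere on }[0,2/3].
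$$

## 5. Performance of the estimators

Fix $1<p<\infty$ and put
$$
\alpha=\frac{sp}{2s+1},\qquad\theta=1-\frac p{\pi(2s+1)}.
$$
The dense, critical and sparse zones are $\theta>0$, $\theta=0$ and $\theta<0$. The range $\pi\ge p$ lies inside the dense zone. Write
$$
\mathcal R(\tilde f)=\sup_{f\in\mathcal B^G_{s,\pi}}\mathbb E\|\tilde f-f\|_p^p,\qquad\mathcal R_n(G)=\inf_{\tilde f}\mathcal R(\tilde f),
$$
where the infimum includes estimators which use $G$ and all the parameters.

Throughout, $\kappa$ exceeds a constant depending only on $p$, $M$ and $K$, and $n$ is large enough. Constants $c,C>0$ may depend on $p,s,\pi,L,M,K,\kappa$, and on $\gamma,H$ when $(\mathcal S_\gamma)$ is assumed. They do not otherwise depend on $G$.

### 5.1. Minimax properties

**Theorem 1.** *For every design $G$, the estimator (3) has the following properties.*

(i) *If $\theta>0$, then*
$$
\mathcal R(\hat f)\le Cn^{-\alpha}\big\{1+(\log n)^\alpha\,\bar m_n^{\,\theta}\big\},\qquad\bar m_n=m\big(\log n,\ n^{-1/(2s+1)}\log n\big). \tag{5}
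$$
*In particular, $\mathcal R(\hat f)\le C(\log n/n)^\alpha$ for every design, and $\mathcal R(\hat f)=O(n^{-\alpha})$ under $(\mathcal L)$.*

(ii) *If $\theta=0$, then $\mathcal R(\hat f)\le C(\log n/n)^{s\pi}\log n$.*

(iii) *If $\theta<0$, then $\mathcal R(\hat f)\le C(\log n/n)^{s\pi}$. If moreover $(\mathcal S_\gamma)$ holds, then*
$$
\mathcal R(\hat f)\le C\Big(\frac{\log n}n\Big)^\beta,\qquad\beta=\frac{s\pi+s'(p-\pi)}{1+2s'},\qquad s'=\Big(s-\frac\gamma\pi\Big)_+ . \tag{6}
$$

**Theorem 2.** (i) *If $\theta>0$, then for every design*
$$
cn^{-\alpha}\le\mathcal R_n(G)\le\mathcal R(\hat f^{(s)})\le Cn^{-\alpha}.
$$

(ii) *For each $\gamma\ge1$ there is a design $G_\gamma$, satisfying $(\mathcal S_\gamma)$ and with $\omega\in A_\infty$, such that*
$$
\mathcal R_n(G_\gamma)\asymp\Big(\frac{\log n}n\Big)^{s\pi}\log n\quad\text{if }\theta=0,\qquad
\mathcal R_n(G_\gamma)\asymp\Big(\frac{\log n}n\Big)^\beta\quad\text{if }\theta<0.
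$$

Under the hypotheses of KP's Theorem 2, Theorem 1(i) removes the logarithm, and Theorem 2(i) shows that no further gain in rate is possible. KP's rate itself holds with no condition on the design, for all $s>0$ and throughout the dense zone.

For $\gamma=1$ and $s>1/\pi$, (6) is the classical sparse rate. KP's Proposition 2 obtains it for $g$ bounded above and below and $s\ge1/\pi+1/2$; here an upper bound on $g$ suffices. Taking $\gamma\ge s\pi$ in Theorem 2(ii) shows that $(\log n/n)^{s\pi}$ is the exact worst-case sparse rate over all designs. The exponent $s\pi$ also occurs for bounded densities of low smoothness in Goldenshluger and Lepski (2014). We do not claim that parts (ii) and (iii) of Theorem 1 are sharp for each individual design.

The estimator (3) is not the pyramid algorithm studied by KP. Our treatment of the ranks also shows that their algorithm needs neither the splitting nor the Hölder assumption. In the next statement, weights and differences are taken on the whole line, as in their Section 4.3.

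**Proposition 3.** *Let $\{\psi_{jl}:j\ge-1,\ l\in\mathbb Z\}$ be a compactly supported $C^1$ orthonormal wavelet basis with $N$ vanishing moments, level $-1$ denoting the scaling functions. Suppose that $\mathrm d\mu=\omega\,\mathrm du$ on $[0,1]$ with $\omega\in A_p(\mathbb R)$, that $|F|\le M$, and that $\|\Delta_t^NF\|_{\mathbb L_p(\mathbb R,\omega)}\le L|t|^s$ for $|t|\le1$, where $s>0$. Put*
$$
\hat\beta_{jl}=\frac1n\sum_iY_i\psi_{jl}(\hat G_n(X_i)),\qquad
\hat f''=\sum_{j=-1}^J\sum_l\hat\beta_{jl}\mathbf 1\{|\hat\beta_{jl}|\ge\kappa t_n\}\,\psi_{jl}\circ\hat G_n .
$$
*If $\kappa$ is large enough, then $\mathbb E\|\hat f''-f\|_p^p\le C(\log n/n)^\alpha$, where $C$ now also depends on $\omega$ and the basis.*

### 5.2. The price of adaptation

For $0\le j\le J$ and $k\in\mathcal K$, let
$$
m_{j,k}=m(k,2^{-j}),\qquad\rho_{j,k}=\big(2^{-js}/\lambda_{j,k}\big)^\pi .
$$
Call $(j,k)$ *admissible* if $m_{j,k}\le\rho_{j,k}$. Every pair $(0,k)$ is admissible. Define
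$$
\Psi_n=\max\{\lambda_{j,k}^p\,m_{j,k}:(j,k)\text{ admissible}\}.
$$
The product is the loss caused by missing $k$ barely detectable bumps placed where the data are scarcest. Admissibility ensures that these bumps fit in the ball.

**Theorem 3.** *Let $G$ be any design.*

(i) *If $\theta>0$, then $\mathcal R(\hat f)\le C\{n^{-\alpha}+(\log\log n)^{p+1}\Psi_n\}$. If also $p>2$ and $\alpha>\theta$, then $\mathcal R(\hat f)\le C(n^{-\alpha}+\Psi_n)$.*

(ii) *Let $\theta>0$ and $\epsilon>0$. Any sequence of estimators whose risk at $f=0$ is $O(n^{-\alpha-\epsilon})$ satisfies $\mathcal R(\tilde f)\ge c_\epsilon(n^{-\alpha}+\Psi_n)$ for large $n$.*

(iii) *A single sequence of estimators with $\mathcal R(\tilde f)=O(n^{-\alpha})$ for every $(s,\pi)$ in the dense zone exists if and only if $(\mathcal L)$ holds. This is so even if the estimators may use $G$. Under $(\mathcal L)$, $\hat f$ is such a sequence.*

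The premise of (ii) is met by every estimator which is within a logarithmic factor of optimal on one smoother ball, and in particular by $\hat f$. Thus $n^{-\alpha}+\Psi_n$ is the best adaptive rate for the given design, up to the iterated logarithm in (i). We have not determined the exact power of $\log\log n$ outside the range $p>2$, $\alpha>\theta$.

The argument for (ii) is that of Lepski (1990) and Brown and Low (1996). A related transition between pointwise and global adaptation was found by Cai and Low (2005) for losses on shrinking neighbourhoods.

### 5.3. Illustrations

*Power designs.* Let $g(x)=(a+1)x^a$. KP require $a>-1+1/p$. Condition $(\mathcal L)$ holds for every $a>-1$, so $\hat f$ attains $n^{-\alpha}$ throughout the dense zone. In the sparse zone, (6) applies with $\gamma=\max\{1,1/(a+1)\}$.

*Exponential zeros.* Let $G(x)=\exp(1-x^{-1/\nu})$ with $\nu>0$. Here $(\mathcal L)$ fails, so $\omega$ belongs to no Muckenhoupt class. In the dense zone the minimax rate is still $n^{-\alpha}$. The best adaptive rate, in the sense of Theorem 3(ii), is exactly
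$$
n^{-\alpha}(\log n)^{(\alpha-\nu\theta)_+}, \tag{7}
$$
and $\hat f$ attains it. We verify this at the end of Section 6.

## 6. Proofs of the upper bounds

### 6.1. Preliminary reductions

We work in the variable $u=G(x)$ and keep the same names for functions and sets. Lebesgue measure becomes $\mu$. The $U_i=G(X_i)$ are uniform, and $\hat G_n$ becomes their empirical distribution function $\hat U_n$. A *cell* of level $j$ is a dyadic subinterval of $[0,1]$ of length $2^{-j}$. A *triple* is a cell together with its neighbours.

We treat the sign $+$ and drop it from the notation. The other sign is handled identically, because (1) is invariant under reflection and Lemma 4 below allows two-sided kernels. Put $D=[0,2/3]$ and $\xi_j=\hat d_j-d_j$.

**Proposition 4.** *If $|f|\le M$, there is an event $\Omega$ with $P(\Omega^c)\le Cn^{-3p}$ such that the following hold for all $j\le J$.*

(a) *On $\Omega$, $\sup_{[0,1]}|\hat U_n(u)-u|\le1/7$, and each cell of level $j$ contains between $\frac67n2^{-j}$ and $\frac87n2^{-j}$ of the $U_i$.*

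(b) *On $\Omega$, $\sup_{[0,1]}|\xi_j|\le\kappa\lambda_{j,1}/2$. For each $u\in[0,1]$ and $\tau\ge1$,*
$$
P\big(\Omega,\ |\xi_j(u)|>\kappa\sigma_j\sqrt\tau/2\big)\le3e^{-2\tau}.
$$

(c) *On $\Omega$, for each $k\in\mathcal K$, the set $\{|\xi_j|>\kappa\lambda_{j,k}/2\}$ is covered by $k$ triples of level $j$ and a set of $\mu$-measure at most $e^{-\tau_k}$.*

This is proved in Section 9. We record three consequences.

By (b) and the Cauchy–Schwarz inequality, for fixed $r\ge1$ and all $\tau\ge1$,
$$
\mathbb E\mathbf 1_\Omega|\xi_j(u)|^r\le C\sigma_j^r,\qquad
\mathbb E\mathbf 1_\Omega|\xi_j(u)|^r\mathbf 1\{|\xi_j(u)|>\kappa\sigma_j\sqrt\tau/2\}\le C\sigma_j^re^{-\tau}. \tag{8}
$$

By (a), $\hat D\subset D$ on $\Omega$. On that event $\hat U_n$ varies by less than $4\cdot2^{-j}$ over a triple, so a triple meets at most five blocks. A block cannot contain two whole cells, so its length is at most $3\cdot2^{-j}$. Hence, by (4), on $\Omega$ every $(j,k)$-thin set $S$ satisfies
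$$
\mu(S)\le2e^{-\tau_k}+15m_{j,k}. \tag{9}
$$

Finally, since $2^J\le n$, all our estimators are bounded by $C\sum_i|Y_i|$. The event $\Omega^c$ therefore contributes at most $Cn^pP(\Omega^c)^{1/2}\le Cn^{-p/2}$ to the risk. This is negligible in every zone. Indeed $\alpha<p/2$; if $\theta\le0$ then $s\pi\le(p-\pi)/2$; and $\beta$ is a convex combination of these last two numbers.

It remains to bound the error in the seminorm
$$
\|e\|_*=\Big(\mathbb E\mathbf 1_\Omega\int_{\hat D}|e|^p\,\mathrm d\mu\Big)^{1/p}.
$$
On $\hat D$ the error of $\hat f$ is $\sum_{j=0}^{J+1}e_j$, where $e_j=\hat d_j\mathbf 1_{A_{j,\hat k_j}}-d_j$ for $j\le J$ and $e_{J+1}=P_JF-F$.

### 6.2. The risk at one level

**Proposition 5.** *For $j\le J$ we have $|e_j|\le C\lambda_{j,1}$ on $\hat D$, on the event $\Omega$. Moreover, for fixed $r\ge1$,*
$$
\begin{aligned}
\mathbb E\mathbf 1_\Omega\int_{\hat D}|e_j|^r\mathrm d\mu
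&\le C\int_D(|d_j|\wedge\sigma_j)^r\mathrm d\mu
+C\sum_{k\in\mathcal K}\lambda_{j,k}^r\min\big\{\mu(D\cap\{|d_j|>\lambda_{j,k}\}),\ e^{-\tau_k}+m_{j,k}\big\}\\
&\le C\int_D(|d_j|\wedge\lambda_{j,1})^r\mathrm d\mu .
\end{aligned}\tag{10}
$$

*Proof.* We omit the index $j$ and work on $\Omega$. The first claim follows from $|e|\le|\xi|+\kappa\lambda_1$ and (b). The last inequality in (10) holds because the $\lambda_k$ form a geometric progression in $[\sigma,\lambda_1]$.

*Points which are kept.* Put
$$
S_k=D\cap\{|d|>\kappa\lambda_k/2\},\qquad E_k=D\cap\{|\xi|>\kappa\lambda_k/2\}.
$$
These sets increase with $k$, and $A_k\subset S_k\cup E_k$. Let $k^*$ be the largest $k$ with $\mu(S_k)>e^{-\tau_k}$, or $1$ if there is none. This number is not random.

For $k>k^*$, property (c) shows that $A_k$ is thin. Thus $\hat k\le k^*$ and $A_{\hat k}\subset S_{k^*}\cup E_{k^*}$. Since $E_1$ is empty, (8) gives
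$$
\mathbb E\mathbf 1_\Omega\int_{A_{\hat k}}|\xi|^r\mathrm d\mu
\le C\sigma^r\big\{\mu(S_{k^*})+e^{-\tau_{k^*}}\mathbf 1\{k^*>1\}\big\}\le C\sigma^r\mu(S_{k^*}).
$$
As $|d|>\sigma$ on $S_{k^*}$, this is bounded by the first term of (10).

*Points which are discarded.* Here $|e|=|d|$. Let $\bar k=\max\mathcal K$, so that $\sigma\le\lambda_{\bar k}\le\sqrt2\sigma$. The points with $|d|\le2\kappa\lambda_{\bar k}$ contribute at most the first term of (10). By (8), so do the points with $2\kappa\lambda_{\bar k}<|d|\le2|\xi|$.

At any remaining point $u$ we have $|d|/2<|\hat d|<3|d|/2$, and therefore $u\in A_{\bar k}$. Let $k$ be the smallest index with $u\in A_k$. Since $u$ is discarded, $k>\hat k\ge1$. Hence $A_k$ is thin and $u\notin A_{k/2}$. It follows that $\kappa\lambda_k<|\hat d(u)|\le\sqrt2\kappa\lambda_k$, and so $\lambda_k<|d(u)|\le3\kappa\lambda_k$. By (9), the points associated with a given $k$ contribute at most a constant times the $k$th term of the sum in (10). □

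### 6.3. Proof of Theorem 1

*Dense zone.* Put $q=p\wedge\pi$, so that $p<q(2s+1)$. Proposition 1 gives
$$
\int_D(|d_j|\wedge\sigma_j)^p\mathrm d\mu\le C\min\{\sigma_j^p,\ \sigma_j^{p-q}2^{-jsq}\}\le Cn^{-\alpha}2^{-c|j-j_s|}. \tag{11}
$$
Since $e_{J+1}$ is bounded and $sq>\alpha$, it also gives
$$
\|e_{J+1}\|_*^p\le C2^{-Jsq}\le Cn^{-\alpha}. \tag{12}
$$

We shall use the following bound, valid for all $\tau,w>0$:
$$
\sum_{j\in\mathbb Z}\Big[(\sigma_j\sqrt\tau)^p\min\Big\{w,\Big(\frac{2^{-js}}{\sigma_j\sqrt\tau}\Big)^\pi\Big\}\Big]^{1/p}\le C\Big[\Big(\frac\tau n\Big)^\alpha w^\theta\Big]^{1/p}. \tag{13}
$$
Indeed, the bracket is the minimum of two geometric sequences. The first increases, and the second decreases because $\theta>0$. As functions of real $j$ they meet at the value $(\tau/n)^\alpha w^\theta$.

By Proposition 1 and Markov's inequality, $\mu(D\cap\{|d_j|>\lambda_{j,k}\})\le C\rho_{j,k}$. Apply (10) with $r=p$ and sum over the levels by Minkowski's inequality. By (13), the terms involving $e^{-\tau_k}$ contribute at most
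$$
Cn^{-\alpha/p}\sum_k\big(\tau_k^\alpha e^{-\theta\tau_k}\big)^{1/p}\le Cn^{-\alpha/p}.
$$
With (11) and (12), we obtain
$$
\Big\|\sum_je_j\Big\|_*\le Cn^{-\alpha/p}+C\sum_{j=0}^J\Big(\sum_{k\in\mathcal K}a_{j,k}\Big)^{1/p},\qquad a_{j,k}=\lambda_{j,k}^p\min\{m_{j,k},\rho_{j,k}\}. \tag{14}
$$

For levels with $2^{-j}>n^{-1/(2s+1)}\log n$, use $a_{j,k}\le\lambda_{j,k}^p$. Their total contribution to (14) is at most $Cn^{-\alpha/p}$. At the other levels $m_{j,k}\le\bar m_n$, so by (13) they contribute at most
$$
C\sum_k\big\{(t_n^2/k)^\alpha\bar m_n^{\,\theta}\big\}^{1/p}\le C\big(t_n^{2\alpha}\bar m_n^{\,\theta}\big)^{1/p}.
$$
This proves (5). Under $(\mathcal L)$, (4) shows that $\bar m_n$ decreases faster than every power of $1/\log n$.

*Critical and sparse zones.* Now $p>\pi$. Write $\lambda_j=t_n2^{j/2}$. Propositions 1 and 5, with $r=\pi$, give
$$
|e_j|\le C\lambda_j\ \text{ on }\Omega,\qquad\mathbb E\mathbf 1_\Omega\int_{\hat D}|e_j|^\pi\mathrm d\mu\le C2^{-js\pi}.
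$$
These bounds include $j=J+1$, since $\lambda_{J+1}\asymp1$.

At a given point, define $b\ge0$ by $b^p=\sum_j\lambda_j^{p-\pi}|e_j|^\pi$. Then $|e_j|\le C\min\{\lambda_j,b^{p/\pi}\lambda_j^{1-p/\pi}\}$. Summing separately over $\lambda_j\le b$ and $\lambda_j>b$ yields $\sum_j|e_j|\le Cb$. Consequently
$$
\Big\|\sum_je_j\Big\|_*^p\le C\sum_{j=0}^{J+1}\lambda_j^{p-\pi}2^{-js\pi}.
$$
If $\theta=0$, every term equals $t_n^{2s\pi}$, which proves (ii). If $\theta<0$, the terms increase geometrically and the last is of order $t_n^{2s\pi}$. This proves the first claim of (iii), and also (6) when $s'=0$.

If $s'>0$, Propositions 1, 2 and 5 give
$$
\|e_j\|_*^p\le C\min\{\lambda_j,2^{-js'}\}^{p-\pi}\,2^{-js\pi},\qquad j\le J+1 .
$$
The right-hand side increases geometrically until $2^{-j}=t_n^{2/(1+2s')}$, where it equals $Ct_n^{2\beta}$, and decreases geometrically afterwards. Minkowski's inequality gives (6). □

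### 6.4. The upper bound in Theorem 2(i)

Consider a fixed threshold $\lambda=\kappa\sigma_j\sqrt\tau$ with $\tau\ge1$. Where $|\xi_j|\le\lambda/2$, the thresholding error is at most $2(|d_j|\wedge\lambda)$. Elsewhere it is at most $3|\xi_j|$. By (8) and (11), the $p$th power of its seminorm is at most
$$
C\tau^{p/2}n^{-\alpha}2^{-c|j-j_s|}+C\sigma_j^pe^{-\tau}.
$$
For $\tau=1+p(j-j_s)_+$, both terms are at most $Cn^{-\alpha}2^{-c'|j-j_s|}$ for some $c'>0$. Minkowski's inequality and (12) conclude the proof. □

### 6.5. Proof of Theorem 3(i) and (iii), and of (7)

A direct calculation gives
$$
\lambda_{j,k}^p\,\rho_{j,k}^{1-\theta}=(t_n^2/k)^\alpha. \tag{15}
$$
Hence, in the dense zone,
$$
c\rho_{j,1}\le m_{j,1}\le\rho_{j,1}\ \text{ for some }j\le J\quad\Longrightarrow\quad\Psi_n\ge c'\,t_n^{2\alpha}m_{j,1}^\theta. \tag{16}
$$
Let $j(k)$ be the largest $j\le J$ such that $(i,k)$ is admissible for all $i\le j$. If $j(1)<J$, then (16) applies to $j=j(1)$, because
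$$
m_{j,1}\ge m_{j+1,1}>\rho_{j+1,1}=2^{-(s+1/2)\pi}\rho_{j,1}.
$$

*Proof of (i).* For $j\le j(k)$ we have $a_{j,k}\le\Psi_n$. For $j(k)<j\le J$, put $i=j(k)+1$. Since $\lambda_{j,k}^p\rho_{j,k}$ decreases in $j$,
$$
a_{j,k}\le\lambda_{i,k}^p\rho_{i,k}\le\lambda_{i,k}^pm_{i,k}\le2^{p/2}\lambda_{i-1,k}^pm_{i-1,k}\le2^{p/2}\Psi_n .
$$
We also have
$$
a_{j,k}\le\lambda_{j,k}^p(1\wedge\rho_{j,k})\le(\log n)^{p/2}n^{-\alpha}2^{-c|j-j_s|}.
$$
So, for $C'$ large, the levels with $|j-j_s|>C'\log\log n$ contribute at most $Cn^{-\alpha/p}$ to (14). There are $O(\log\log n)$ other levels, and $|\mathcal K|=O(\log\log n)$. This gives the first bound.

Now let $p>2$ and $\alpha>\theta$. For $j\le j(1)$, (4) gives $m_{j,k}\le k2^{j(1)-j}m_{j(1),1}$, whence
$$
a_{j,k}\le\big(k2^{j(1)-j}\big)^{1-p/2}\Psi_n .
$$
For $j(1)<j\le J$ we have $m_{j,k}\le km_{j(1),1}$, so (13) and (16) give
$$
\sum_{j(1)<j\le J}a_{j,k}^{1/p}\le C\big(k^{\theta-\alpha}\Psi_n\big)^{1/p}.
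$$
Summing these geometric series gives $\sum_{j,k}a_{j,k}^{1/p}\le C\Psi_n^{1/p}$, and (14) yields the second bound.

*Proof of (iii).* Sufficiency is Theorem 1(i). Suppose that $(\mathcal L)$ fails. Then for some $a>0$ we have $m_{j,1}\ge j^{-a}$ for infinitely many $j$. Choose $0<s<\min\{N,(p-1)/2\}$. Then choose $\pi>p/(2s+1)>1$ so close to $p/(2s+1)$ that $a\theta<\alpha$.

For each such large $j$, let $n\ge3$ be the first sample size for which $\rho_{j,1}\ge m_{j,1}$. Then $\rho_{j,1}\asymp m_{j,1}$, that is, $t_n\asymp2^{-j(s+1/2)}m_{j,1}^{-1/\pi}$. Thus $\log n\asymp j$. Also $\lambda_{j,1}\to0$, so $j\le J$. By (16),
$$
n^\alpha\Psi_n\ge cj^{\alpha-a\theta}\to\infty
$$
along this sequence. An estimator which is rate-optimal throughout the dense zone satisfies the premise of (ii), by its optimality for a larger $s$. Part (ii), proved in Section 7, then contradicts its optimality at $(s,\pi)$. □

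*Proof of (7).* Here $G^{-1}(u)=\log^{-\nu}(e/u)$ and $\omega(u)\le\nu/u$. Splitting $[0,1]$ at $\sqrt h$ gives
$$
\log^{-\nu}(e/h)\le m(k,h)\le\log^{-\nu}(e/\sqrt h)+\nu k\sqrt h .
$$
Hence $\bar m_n=O((\log n)^{-\nu})$, and (5) gives the upper bound. Also $m_{j,1}\ge c_\nu(\log n)^{-\nu}$ for all $j\le J$, whereas $\rho_{J,1}\le Ct_n^{2s\pi}$. So $j(1)<J$ for large $n$, and the lower bound follows from (16) and Theorem 3(ii). □

## 7. The lower bounds

### 7.1. Two lemmas

In this section $G$ is known, and we identify $f$ with $F$. The norm $\|\cdot\|_2$ is taken with respect to $\mathrm du$ on $[0,1]$. If $|F_1-F_0|\le1$, the second moment of the likelihood ratio is $(\int_0^1e^{(F_1-F_0)^2})^n\le\exp(2n\|F_1-F_0\|_2^2)$. Therefore, for every event $B$,
$$
P_{F_1}(B)\le P_{F_0}(B)^{1/2}\exp\big(n\|F_1-F_0\|_2^2\big). \tag{17}
$$
The first lemma combines the usual arguments of Assouad and Fano.

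**Lemma 1.** *Let $O_1,\dots,O_R$ be disjoint Borel subsets of $[0,1]$. For each $r$, let $\Gamma_r$ be a finite set of at least two functions, bounded by $1$ and vanishing outside $O_r$, at mutual $\mathbb L_p(\mu)$ distance at least $\delta_r$. Suppose that $n\|\varphi\|_2^2\le\frac14\log|\Gamma_r|$ for $\varphi\in\Gamma_r$, and that every sum $\sum_r\varphi_r$ with $\varphi_r\in\Gamma_r$ lies in the ball. Then $\mathcal R_n(G)\ge c\sum_r\delta_r^p$.*

*Proof.* Draw the $\varphi_r$ independently and uniformly. Fix $r$ and condition on the other components, whose sum we call $F_0$. For an estimator $\tilde F$, the events
$$
B_\varphi=\{\|(\tilde F-\varphi)\mathbf 1_{O_r}\|_{\mathbb L_p(\mu)}<\delta_r/2\},\qquad\varphi\in\Gamma_r,
$$
are disjoint. By (17) and the Cauchy–Schwarz inequality, the average of $P_{F_0+\varphi}(B_\varphi)$ is at most $|\Gamma_r|^{-1/4}\le2^{-1/4}$. So the Bayes loss on $O_r$ is at least $(1-2^{-1/4})(\delta_r/2)^p$. Sum over $r$. □

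**Lemma 2.** *Let $\Phi$ be smooth on $\mathbb R$ and vanish outside $E$, with $|\Phi|\le1$ and $|\Phi^{(N)}|\le Ch^{-N}$. Then*
$$
\|\Delta_t^N\Phi\|_{\mathbb L_\pi(\mu)}\le C\Big(1\wedge\frac{|t|}h\Big)^N\sup_{|y|\le N|t|}\mu(E+y)^{1/\pi}. \tag{18}
$$
*Suppose in addition that $0<\lambda\le1$ and*
$$
\lambda^\pi\mu(E+y)\le C(h\vee|y|)^{s\pi},\qquad|y|\le1. \tag{19}
$$
*Then $c_0\lambda\Phi$, restricted to $[0,1]$, lies in the ball for every small enough constant $c_0$.*

*Proof.* The difference is bounded by $C(1\wedge|t|/h)^N$ and vanishes outside $\bigcup_{l=0}^N(E-lt)$. This gives (18). Only $|t|\le1/N$ matters in (1), and $(1\wedge|t|/h)^N(h\vee|t|)^s\le|t|^s$. This gives the second claim. □

Fix a smooth function $\varphi$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\varphi_I$ be its affine copy on an interval $I$. Below, $c_0$ is a small constant.

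### 7.2. Proof of the lower bounds in Theorem 2

*Dense zone.* Let $h=n^{-1/(2s+1)}$. The middle halves of the intervals of the two grids $h\mathbb Z$ and $h\mathbb Z+h/2$ cover the line. For one of the grids they therefore carry $\mu$-mass at least $1/2$. For each interval $I$ of this grid whose middle half has positive mass, take the family $\{0,c_0h^s\varphi_I\}$. Condition (19) holds with $\lambda=h^s$, and $n\|c_0h^s\varphi_I\|_2^2\le c_0^2$. Lemma 1 gives $\mathcal R_n(G)\ge ch^{sp}=cn^{-\alpha}$.

*The design $G_\gamma$.* Let $\mathcal C$ be the middle-thirds Cantor set. Take $\omega(u)$ proportional to $\operatorname{dist}(u,\mathcal C)^{\gamma-1}$, and define $G_\gamma^{-1}(u)=\int_0^u\omega$.

Every interval $I\subset[0,1]$ contains a triadic interval of length at least $|I|/6$, whose open middle third misses $\mathcal C$. Hence $\mu(I)\ge c|I|^\gamma$, which is $(\mathcal S_\gamma)$. Moreover $\sup_I\omega\le C\mu(I)/|I|$. This follows from the preceding bound if $\operatorname{dist}(\cdot,\mathcal C)\le2|I|$ on $I$; otherwise the distance varies on $I$ by a factor of at most $2$. This reverse Hölder inequality gives $\omega\in A_\infty$. Note also that $\omega$ is bounded, and bounded below on $[4/9,5/9]$.

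*Sparse zone.* Put $b=s\pi\wedge\gamma$, $h=t_n^{2/(1+2s')}$ and $\lambda=h^{s'}$. Then
$$
n\lambda^2h=\log n,\qquad\lambda^\pi=h^{s\pi-b},\qquad\lambda^ph^b=t_n^{2\beta}.
$$
Each family $\Gamma_r$ will consist of the functions $c_0\lambda\varphi_I$, for at least $n^c$ disjoint intervals $I$ of length $h$. The condition on $\|\cdot\|_2$ in Lemma 1 then holds for small $c_0$. It remains to arrange two things: that $\sum_r\delta_r^p\ge c\lambda^ph^b$, and that the support $E$ of every sum satisfies $\mu(E+y)\le C(h\vee|y|)^b$, which implies (19).

If $b\le1$, divide $[4/9,5/9]$ into $R=\lceil h^{b-1}\rceil$ equal parts $O_r$. Each contains at least $ch^{-b}$ disjoint intervals of length $h$. We have $\delta_r^p\ge c\lambda^ph$ and $\mu(E+y)\le CRh\le Ch^b$, as required.

If $b>1$, put $\ell=h^{(b-1)/(\gamma-1)}\ge h$. There are at least $c\ell^{-\log2/\log3}$ gaps of $\mathcal C$ with length in $[3\ell,9\ell)$. Take $R=1$, and use the intervals $I$ of length $h$ centred in these gaps. Then $\delta_1^p\ge c\lambda^ph\ell^{\gamma-1}=c\lambda^ph^b$, and
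$$
\mu(I+y)\le Ch(\ell+|y|)^{\gamma-1}\le C(h\vee|y|)^b,\qquad|y|\le1 .
$$

*Critical zone.* As for the uniform design (Donoho *et al.* 1997), we use many levels at once. Fix $\epsilon>0$ with $2\epsilon<(1\wedge s\pi)/(2s+1)$. Consider the levels $j$ with $n^{-2\epsilon}\le\rho_{j,1}\le n^{-\epsilon}$. Their number is of order $\log n$. They satisfy $2^j\ge t_n^{-2/(2s+1)}$, and hence $2^j\rho_{j,1}\ge1$ and $\lambda_{j,1}\le1$ for large $n$.

Share $[4/9,5/9]$ equally among these levels, and divide the share of level $j$ into $\lceil2^j\rho_{j,1}\rceil$ equal parts. Each part contains at least $n^{\epsilon/2}$ disjoint intervals $I$ of length $2^{-j}$. Attach to it the family of the functions $c_0\lambda_{j,1}\varphi_I$.

By (18), the $N$th difference of any resulting sum has $\mathbb L_\pi(\mu)$ norm at most
$$
Cc_0\sum_j(1\wedge2^j|t|)^N2^{-js}\le Cc_0|t|^s,
$$
because $0<s<N$. The supports are disjoint, so the sum is bounded by $c_0$ and lies in the ball. Lemma 1 and (15) give
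$$
\mathcal R_n(G_\gamma)\ge c\sum_j\lambda_{j,1}^p\rho_{j,1}\ge c\,t_n^{2s\pi}\log n .
$$
The upper bounds in Theorem 2(ii) are those of Theorem 1. □

### 7.3. Proof of Theorem 3(ii)

By Theorem 2(i) we may assume $\Psi_n\ge n^{-\alpha}$. Let $(j,k)$ attain $\Psi_n$, and put $h=2^{-j}$. Choose a union $E_0$ of at most $k$ intervals of length at most $h$ with $\mu(E_0)\ge m_{j,k}/2$.

Mollify the indicator of the $h$-neighbourhood of $E_0$ at scale $h$. This gives a function $\Phi$ as in Lemma 2, equal to $1$ on $E_0$ and supported in the $2h$-neighbourhood $E$ of $E_0$. Every translate of $E$ has $\mu$-measure at most $5m_{j,k}$, so admissibility gives (19) with $\lambda=\lambda_{j,k}\le1$. Thus $F_1=c_0\lambda_{j,k}\Phi$ lies in the ball, and
$$
n\|F_1\|_2^2\le5c_0^2\log n,\qquad\delta^p:=\|F_1\|^p_{\mathbb L_p(\mu)}\ge c_0^p\Psi_n/2 .
$$

Let $B=\{\|\tilde f\|_p\ge\delta/2\}$. Markov's inequality gives $P_0(B)=O(n^{-\epsilon})$. If $10c_0^2<\epsilon$, then (17) gives $P_{F_1}(B)\to0$. Outside $B$ the loss at $F_1$ is at least $(\delta/2)^p$. □

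## 8. Approximation and embedding in the weighted spaces

*Proof of Proposition 1.* A change of variables in (2) gives
$$
F(u)-P_jF(u)=(-1)^N\int\zeta(t)\,\Delta^N_{2^{-j}t}F(u)\,\mathrm dt .
$$
All the differences are based at $u$ itself. For $0\le u\le7/8$ they involve only points of $[0,1]$. Minkowski's inequality and (1) bound the $\mathbb L_\pi(\mu)$ norm on $[0,7/8]$ by $L2^{-js}$. The bound on $d_j$ follows by subtraction for $j\ge1$, and $|d_0|\le M\|K\|_1$. □

*Proof of Proposition 2.* The level $j=0$ is trivial. For $j\ge1$ and $u\ge0$, put
$$
B_j(u)=\sup_{l\ge j}\ \sup_{0\le v\le u}|d_l(v)|\le2M\|K\|_1 .
$$
We first show that
$$
|d_j'(u)|\le C_02^jB_j(u+2^{-j-1}). \tag{20}
$$

We use a local reproducing formula, in the spirit of Rychkov (2001). The operators $P_l$ commute with each other and with differentiation. Let $Q_l=2P_l-P_l^2$, so that
$$
Q_l-Q_{l-1}=(2-P_l-P_{l-1})(P_l-P_{l-1}).
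$$
The function $d_j$ is smooth with bounded derivatives, so $Q_ld_j'\to d_j'$ uniformly. Also $(P_l-P_{l-1})d_j=(P_j-P_{j-1})d_l$; call this function $w_l$. Therefore
$$
d_j'=(2-P_j)(P_jd_j)'+\sum_{l>j}(2-P_l-P_{l-1})w_l' .
$$
Differentiating the kernel $K_j$ bounds the first term at $u$ by $C2^jB_j(u+2^{-j-1})$. Since $\int K=1$, the $l$th term of the series is at most $C2^{-l}\sup_{[u,u+2^{-j}/8]}|w_l''|$. Differentiating $\chi_j$ twice bounds this by $C2^{-l}4^jB_j(u+2^{-j-1})$. Summing over $l>j$ proves (20).

Let $\delta=\min\{1/2,1/(2C_0)\}$. Suppose that $i\ge j$, $0\le v\le u$ and $u+2^{-j}\le7/8$. By Proposition 1 and $(\mathcal S_\gamma)$, the interval $[v,v+\delta2^{-i}]$ contains a point at which
$$
|d_i|\le C2^{-is}(\delta2^{-i})^{-\gamma/\pi}\le C2^{-js'}.
$$
Integrating (20) between $v$ and that point, and taking the supremum over $i$ and $v$, we obtain
$$
B_j(u)\le C2^{-js'}+\tfrac12B_j(u+2^{-j}).
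$$
Starting from $u=2/3$, this can be iterated $\lfloor2^j/5\rfloor$ times. Hence
$$
B_j(2/3)\le C2^{-js'}+C2^{-\lfloor2^j/5\rfloor}\le C2^{-js'} .
$$
Finally, Proposition 1 shows that $F-P_jF=\sum_{l>j}d_l$ in $\mathbb L_\pi(\mu)$ on $[0,2/3]$, which gives the remaining bound. □

## 9. The probability estimates

### 9.1. Joint deviations on cells

We discard the null event that some $U_i$ is dyadic. For a cell $I$ of length $h=2^{-j}$, and for $W_i$ equal to $1$, $Y_i$ or $|Y_i|$, put
$$
V_I^W=\sup_{v\in I}\Big|\sum_{i=1}^n\big(W_i\mathbf 1\{U_i\in I,U_i\le v\}-\mathbb EW_i\mathbf 1\{U_i\in I,U_i\le v\}\big)\Big|,
$$
$$
V_I=V_I^1+V_I^Y+V_I^{|Y|},\qquad Z_I=V_I/\sqrt{nh}.
$$

**Lemma 3.** *There is $C_1=C_1(M)\ge1$ such that, for every non-empty set $\Lambda$ of cells of level $j$ and every $1\le z\le nh$,*
$$
P\big(Z_I>C_1\sqrt z\ \text{ for all }I\in\Lambda\big)\le e^{-z|\Lambda|}.
$$

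*Proof.* We use the symmetrization inequality and Lévy's inequality (van der Vaart and Wellner 1996, Lemma 2.3.1 and Proposition A.1.2). Let $0<\eta\le1$, and let $\varsigma_i$ be independent random signs. The sum $\sum_{I\in\Lambda}V_I^W$ is a norm of a sum of independent centred processes, so
$$
\mathbb E\exp\Big(3\eta\sum_{I\in\Lambda}V_I^W\Big)\le\mathbb E\prod_{I\in\Lambda}\exp\Big(6\eta\sup_{v\in I}\Big|\sum_i\varsigma_iW_i\mathbf 1\{U_i\in I,U_i\le v\}\Big|\Big).
$$
Given the data, the factors are independent. By Lévy's inequality, the tail of each supremum is at most twice that of the modulus of the complete sum. So each factor has conditional expectation at most $4\prod_{U_i\in I}\cosh(6\eta W_i)$.

Now $\cosh(\eta y)-1\le\eta^2\cosh y$, and $\mathbb E[\cosh(6W_i)\mid U_i]\le C$. The right-hand side is therefore at most $4^{|\Lambda|}(1+C\eta^2h|\Lambda|)^n$. Hölder's inequality over the three choices of $W$ gives
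$$
\mathbb E\exp\Big(\eta\sum_{I\in\Lambda}V_I\Big)\le\big(4e^{C\eta^2nh}\big)^{|\Lambda|}.
$$
Apply Markov's inequality with $\eta=\sqrt{z/(nh)}$ and $C_1=C+3$. □

Put $A=3p+5$ and assume $\kappa\ge49C_1^2A$. Let $\Omega_0$ be the event that $Z_I\le C_1\sqrt{A\log n}$ for all cells of levels $j\le J$. At these levels $nh\ge\kappa\log n$, so Lemma 3 gives $P(\Omega_0^c)\le2n^{1-A}$. On $\Omega_0$ we have
$$
V_I\le nh/7. \tag{21}
$$

### 9.2. The effect of using ranks

The global error $\hat U_n(u)-u$ cancels in the differences $\hat U_n(U_i)-\hat U_n(u)$. What is left is of the order of the noise, whatever the regularity of $F$.

**Lemma 4.** *On $\Omega_0$, the following holds simultaneously for all $h=2^{-j}$ with $j\le J$, all $u\in[0,1]$, all integers $R\ge1$, and all $C^1$ functions $\chi$ vanishing outside $[-Rh/2,Rh/2]$ with $|\chi'|\le h^{-2}$:*
$$
\Big|\frac1n\sum_iY_i\chi\big(\hat U_n(U_i)-\hat U_n(u)\big)-\int\chi(v-u)F(v)\,\mathrm dv\Big|\le C(R,M)\,\sigma_jZ .
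$$
*Here $Z$ is the maximum of $Z_I$ over the cell containing $u$ and its $R$ neighbours on each side.*

*Proof.* Let $I^*$ be the union of these cells. If $U_i\notin I^*$, then $R$ whole cells separate $U_i$ from $u$. By (21), $|\hat U_n(U_i)-\hat U_n(u)|\ge6Rh/7$. So both $\chi(\hat U_n(U_i)-\hat U_n(u))$ and $\chi(U_i-u)$ vanish.

If $U_i\in I^*$, then
$$
|\hat U_n(U_i)-\hat U_n(u)-(U_i-u)|\le\frac2n\sum_{I\subset I^*}V_I\le CZ\sqrt{h/n}.
$$
By (21), $n^{-1}\sum_{U_i\in I^*}|Y_i|\le Ch$. Replacing the rank differences by $U_i-u$ therefore changes the sum by at most $Ch^{-2}Z\sqrt{h/n}\,h=C\sigma_jZ$.

After this replacement, the error is a sum over $I\subset I^*$ of Stieltjes integrals of $\chi(\cdot-u)$ over $I$, against functions bounded by $V_I^Y/n$. Integration by parts bounds each by $(\|\chi\|_\infty+h\|\chi'\|_\infty)V_I/n\le C\sigma_jZ$. □

### 9.3. Proof of Proposition 4

Property (a) holds on $\Omega_0$ by (21), its first claim being the case $j=0$.

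Apply Lemma 4 with $R=1$ to a fixed multiple of $\chi_j$. On $\Omega_0$ we get $|\xi_j(u)|\le C_2\sigma_jZ$, with $C_2$ independent of $\kappa$. Assume $\kappa\ge2C_1C_2\sqrt A$, and call a cell *$\tau$-bad* if $Z_I>C_1\sqrt{A\tau}$. Then, on $\Omega_0$,
$$
|\xi_j(u)|>\kappa\sigma_j\sqrt\tau/2\quad\Longrightarrow\quad u\text{ lies in the triple of a }\tau\text{-bad cell}. \tag{22}
$$
For $\tau\ge\log n$ there is no such cell on $\Omega_0$. For $1\le\tau\le\log n$, each cell is $\tau$-bad with probability at most $e^{-A\tau}$. This proves (b) for any $\Omega\subset\Omega_0$.

For (c), fix $j$ and $k$. Put $\tau=\tau_k$ and $q=\lceil3e^\tau\rceil\le e^{3\tau}$. Give each cell the $\mu$-measure of its triple as weight, and list the cells by decreasing weight $w_1\ge w_2\ge\cdots$, with $w_i=0$ for $i>2^j$. This order is not random, and $\sum_iw_i\le3$.

By Lemma 3, the probability that at least $r$ of the first $rq$ cells are $\tau$-bad is at most
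$$
\binom{rq}re^{-A\tau r}\le\big(eq\,e^{-A\tau}\big)^r\le e^{-(A-4)\tau r}.
$$
Since $k\tau=\log n$, the sum over $r\ge k$ is at most $2n^{4-A}$. Outside the union of these events, for each $r\ge k$ the $r$th bad cell, if it exists, has rank greater than $rq$. The bad cells from the $k$th onwards then have total weight at most
$$
\sum_{r\ge1}w_{rq}\le\frac1q\sum_iw_i\le e^{-\tau}.
$$
With (22), this is (c).

Let $\Omega$ be $\Omega_0$ with these exceptional events removed, for all $j\le J$ and $k\in\mathcal K$. Then $P(\Omega^c)\le Cn^{5-A}=Cn^{-3p}$. □

### 9.4. Proof of Proposition 3

As in Section 6.1, we may work on $\Omega_0$. Fix a Lebesgue point $u\in[0,1]$ of $F$; $\mu$-almost every point is one. Put
$$
\delta=\hat U_n(u)-u,\qquad\beta^\delta_{jl}=\int F(v)\psi_{jl}(v+\delta)\,\mathrm dv .
$$
These are the coefficients of the shifted function $F(\cdot-\delta)$. The projection kernels have integral one, are bounded by $C2^j$, and are supported within $C2^{-j}$ of the diagonal. Hence
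$$
F(u)=\sum_j\sum_l\beta^\delta_{jl}\,\psi_{jl}(\hat U_n(u)).
$$

At each level, only a bounded number of indices $l$ have $\psi_{jl}(\hat U_n(u))\ne0$. For these, apply Lemma 4 to a fixed multiple of $t\mapsto2^{j/2}\psi_{jl}(\hat U_n(u)+t)$, treating level $-1$ as level $0$. This random choice is allowed because the lemma holds simultaneously for all $\chi$. It gives $|\hat\beta_{jl}-\beta^\delta_{jl}|\le C_3t_n$ for $j\le J$, with $C_3$ independent of $\kappa$. If $\kappa\ge2C_3$, the thresholded coefficient thus differs from $\beta^\delta_{jl}$ by at most $C(|\beta^\delta_{jl}|\wedge t_n)$.

By Lemma 5 of KP and its proof, $\psi=(-1)^N\Delta^N_{-1/2}\vartheta$, where $\vartheta$ is a finite combination of dilated scaling functions. So $\vartheta$ is bounded and compactly supported. Moving the difference onto $F$ gives, for $j\ge0$ and the same indices $l$,
$$
2^{j/2}|\beta^\delta_{jl}|\le Cb_j(u),
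$$
where $b_j$ is the Hardy–Littlewood maximal function of $\Delta^N_{2^{-j-1}}F$. The error at $u$ is therefore at most
$$
Ct_n+C\sum_{j=0}^J\big(b_j(u)\wedge t_n2^{j/2}\big)+C\sum_{j>J}b_j(u).
$$
The maximal operator is bounded on $\mathbb L_p(\omega)$ for $\omega\in A_p$ (Muckenhoupt 1972), so $\|b_j\|_{\mathbb L_p(\mu)}\le C2^{-js}$. Minkowski's inequality bounds the $\mathbb L_p(\mu)$ norm of the error by $Ct_n^{2s/(2s+1)}$. □
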